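# Randomized Partial Model Averaging in Federated Learning: Optimal Rates and a Separation from Periodic Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial model averaging splits a model into $\tau$ partitions and synchronizes one of them per iteration. Lee, Sahu, He and Avestimehr (2022) proved that it converges at the same order as periodic averaging. We show that a randomized version is up to $\tau$ times faster at the same communication cost. Let the non-convex objective be $L$-smooth, and $L_j$-smooth along partition $j$. With $m$ workers, initial gap $\Delta$ and gradient variance $\sigma^2$, the expected squared gradient norm after $K$ iterations is
$$O\Big(\frac{(L+\sum_j L_j)\Delta}{K}+\sqrt{\frac{L\Delta\sigma^2}{mK}}\Big)$$
for arbitrarily heterogeneous data. We also determine, up to absolute constants, the minimax rate of zero-respecting partial averaging protocols for both IID and non-IID data. Finally, we prove that when the $L_j$ are equal, no schedule fixed in advance obtains the gain. This includes periodic averaging and cyclic partial averaging.

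## 1 Introduction

Federated Learning algorithms such as FedAvg (McMahan et al. 2017) save communication by averaging the workers' models only once every $\tau$ iterations. Lee et al. (2022) spend the same budget differently. They cycle through $\tau$ partitions of the model and average one partition per iteration. Their experiments favor this scheme, but their two main theorems only match the order known for FedAvg. As we explain in Section 2, their proofs also require the objective to be separable across partitions.

Two stronger guarantees are available at this budget. Write $S=\sum_jL_j$. Mini-batch SGD and SCAFFOLD (Karimireddy et al. 2020) attain
$$O\Big(\frac{\tau L\Delta}{K}+\sqrt{\frac{L\Delta\sigma^2}{mK}}\Big).\tag{1}$$
SGD on one random partition per iteration, in the style of Nesterov (2012) and Dang and Lan (2015), attains
$$O\Big(\frac{S\Delta}{K}+\sqrt{\frac{S\Delta\sigma^2}{mK}}\Big).\tag{2}$$
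One can always take $S\le\tau L$, and $S$ may be as small as $L$ when curvature is shared across partitions. For $S\ge L$, bound (2) has the better communication term and bound (1) has the better statistical term.

We obtain the better term from each bound with one algorithm, and we show that the result is optimal. The governing quantity is the *effective averaging interval*
$$\tau_{\rm eff}=\lceil S/L\rceil\le\tau .$$

**Contributions** –

1. We give a randomized partial averaging algorithm whose bounds have the form of those of Lee et al., with $\tau_{\rm eff}$ in place of $\tau$ (Theorems 1 and 2). Separability is not required, and the tuned rate needs no assumption on heterogeneity.
2. We prove matching lower bounds, without logarithmic factors, for IID and non-IID data (Theorem 3(a)). They hold even if the partitions are selected adaptively.
3. We prove that for equal $L_j$, the optimal rate over fixed schedules is governed by $\tau$, however small $\tau_{\rm eff}$ is (Theorem 3(b)). To our knowledge, this is the first minimax separation between partial and periodic averaging for non-convex problems.

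## 2 Background

**Federated Optimization** – We minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$. Worker $i$ computes one stochastic gradient of $F_i$ per iteration. The data are *IID* if all workers have the same objective and the same gradient oracle.

**Cyclic Partial Averaging** – In the algorithm of Lee et al., every worker takes a local SGD step at iteration $k$, and then partition $k\bmod\tau$ is averaged. Their Theorems 1 and 2 require a learning rate $\eta\le1/(\tau\max_jL_j)$ and bound the average squared gradient norm by
$$O\Big(\frac{\Delta}{\eta K}+\frac\eta m\sum_jL_j\sigma_j^2+\eta^2(\tau-1)\sum_jL_j^2(\sigma_j^2+\tau\kappa_j^2)\Big).\tag{3}$$
Here $\sigma_j^2$ and $\kappa_j^2$ measure the noise and the heterogeneity in partition $j$. For IID data $\kappa_j=0$. For non-IID data the learning rate is restricted further.

**Separability** – The proofs of (3) use $\|\nabla_jF(x)-\nabla_jF(y)\|\le L_j\|x_j-y_j\|$ at points that differ in every partition. This makes $\nabla_jF$ a function of $x_j$ alone, so $F$ is a sum of functions of single partitions. We impose the inequality only when $x$ and $y$ agree outside partition $j$.

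## 3 Randomized Partial Model Averaging Framework

Algorithm 1 runs $R$ rounds of $s$ iterations, so $K=Rs$. While the workers compute the updates of one round, they average random partitions of the updates of the previous round.

> **Algorithm 1: Local SGD with randomized partial averaging**
>
> **Input:** initial model $u_0$, round length $s$, probabilities $\pi_1,\dots,\pi_\tau>0$, global rate $\eta>0$, local rate $\gamma\ge0$. Set $w^i_{-1}=0$.
>
> For $r=0,\dots,R-1$:
> 1. Set $u\leftarrow u_r$, and set $x^i_{r,0}=u_r$ on every worker.
> 2. For $t=0,\dots,s-1$:
>    - Worker $i$ computes a stochastic gradient $g^i_{r,t}$ at $x^i_{r,t}$ and sets $x^i_{r,t+1}=x^i_{r,t}-\gamma g^i_{r,t}$.
>    - Draw a fresh index $j\sim\pi$, common to all workers.
>    - Average partition $j$: $\;u_j\leftarrow u_j-\frac{\eta}{\pi_j}\cdot\frac1m\sum_iw^i_{r-1,j}$.
> 3. Set $u_{r+1}=u$ and $w^i_r=\frac1s\sum_tg^i_{r,t}$.
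>
> **Return** $u_r$ for $r$ uniform on $\{0,\dots,R-1\}$.

If $\gamma>0$, then $w^i_r=(u_r-x^i_{r,s})/(\gamma s)$. Averaging a partition of the $w^i_r$ therefore amounts to averaging that partition of the local models. If $\gamma=0$, then $w^i_r$ is a mini-batch gradient.

A round may be much shorter than $\tau$, in which case most partitions of an update are never sent. The factor $1/\pi_j$ compensates for them in expectation. The main step of the analysis (Lemma 3) shows that this enlargement is charged only to the constants $L_j$.

## 4 Convergence Analysis

### 4.1 Preliminaries

**Notations** – For $h\in\mathbb R^d$, $h_j$ denotes partition $j$, and $[h]_j\in\mathbb R^d$ denotes $h$ with all other partitions set to zero. For weights $M_j>0$, let $\|h\|_M^2=\sum_jM_j\|h_j\|^2$, with dual norm $\|\cdot\|_{M^{-1}}$. We assume $F(u_0)-\inf F\le\Delta$ and write
$$L=\max_jM_j,\qquad \sigma^2=\sum_j\sigma_j^2,\qquad \Lambda_j=\frac{L_j}{\pi_j}+4sM_j,\qquad G=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(u_r)\|^2 .$$
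All proofs are in the Appendix.

### 4.2 Convergence Analysis for IID Data

**Assumptions** – Samples are independent across workers and iterations.

1. *Smoothness:* for constants $0<L_j\le M_j$ and all $x,h$,
$$\|\nabla F(x+h)-\nabla F(x)\|_{M^{-1}}\le\|h\|_M,\qquad \|\nabla_jF(x+[h]_j)-\nabla_jF(x)\|\le L_j\|h_j\|.$$
2. *Unbiased gradient:* $\mathbb E\,g^i(x)=\nabla F_i(x)$.
3. *Bounded variance:* $\mathbb E\|g^i_j(x)-\nabla_jF_i(x)\|^2\le\sigma_j^2$.

Every $L$-smooth function satisfies Assumption 1 with $M_j=L$ and some $L_j\le L$. The separable functions of Section 2 satisfy it with $M_j=L_j$. Conversely, Assumption 1 implies that $F$ is $L$-smooth.

**Theorem 1.** *Let the data be IID and let Assumptions 1–3 hold. If $2\eta\max_j\Lambda_j\le1$ and $4\gamma^2L^2s(s-1)\le1$, then Algorithm 1 satisfies*
$$G\le\frac{4\Delta}{\eta K}+\frac{4\eta}{ms}\sum_j\Lambda_j\sigma_j^2+4\gamma^2L^2(s-1)\sigma^2 .$$

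**Remark 1.** (effective interval) Choose
$$M_j=L,\qquad \pi_j=L_j/S,\qquad s=\tau_{\rm eff}.\tag{4}$$
Then $\Lambda_j\le5sL$. For $\gamma=\eta\le1/(10\tau_{\rm eff}L)$, Theorem 1 gives
$$G\le\frac{4\Delta}{\eta K}+\frac{20\eta L\sigma^2}{m}+4\eta^2L^2(\tau_{\rm eff}-1)\sigma^2 .$$
This is the usual bound for FedAvg with interval $\tau_{\rm eff}$, obtained at the communication cost of interval $\tau$.

### 4.3 Convergence Analysis for Non-IID Data

**Assumptions** – We keep Assumptions 1–3. The following condition is used only to control the local steps.

4. *Bounded dissimilarity:* every $F_i$ is $L$-smooth, and $\frac1m\sum_i\|\nabla F_i(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\kappa^2$ for all $x$, where $\beta\ge1$.

**Theorem 2.** *Let Assumptions 1–4 hold. If $2\eta\max_j\Lambda_j\le1$ and $4\gamma^2L^2\beta^2s(s-1)\le1$, then Algorithm 1 satisfies*
$$G\le\frac{4\Delta}{\eta K}+\frac{4\eta}{ms}\sum_j\Lambda_j\sigma_j^2+4\gamma^2L^2(s-1)(\sigma^2+s\kappa^2).$$
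*If $\gamma=0$, the last term vanishes and Assumption 4 is not needed.*

**Remark 2.** (separable objectives) Take $M_j=L_j$, $\pi_j=1/\tau$, $s=\tau$ and $\gamma=0$. For $\eta\le1/(10\tau\max_jL_j)$ we get
$$G\le\frac{4\Delta}{\eta K}+\frac{20\eta}{m}\sum_jL_j\sigma_j^2 .$$
Up to constants, this is (3) without its last term.

**Remark 3.** (linear speedup) Use (4), $\gamma=0$ and $\eta=\min\{1/(10sL),\sqrt{m\Delta/(5L\sigma^2K)}\}$. For arbitrarily heterogeneous data, Theorem 2 gives
$$\boxed{\,G\le\frac{40\,\tau_{\rm eff}L\Delta}{K}+18\sqrt{\frac{L\Delta\sigma^2}{mK}}\,}\tag{5}$$
Treat the smoothness, gap, noise and heterogeneity as constants. Linear speedup then begins at $K\asymp m\tau_{\rm eff}^2$. The corresponding threshold is $m\tau^2$ for (1). For (3) it is $m^3\tau^2$ with IID data and $m^3\tau^4$ with non-IID data.

**Remark 4.** (comparison) Let $B=\sigma^2/(m\epsilon)$ and $S\ge L$. The table gives the order of the number of iterations needed for $G\le\epsilon$, in units of $L\Delta/\epsilon$.

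| Method | Iterations |
|---|---|
| Mini-batch SGD or SCAFFOLD, bound (1) | $\tau+B$ |
| SGD on one random partition, bound (2) | $\tau_{\rm eff}(1+B)$ |
| Algorithm 1, bound (5) | $\tau_{\rm eff}+B$ |

The last row is never worse than the others, up to constants. When $\tau_{\rm eff}=B=\sqrt\tau$, it improves on both by a factor of order $\sqrt\tau$.

### 4.4 Impact of the Synchronization Order

**Protocols** – We adapt the zero-respecting model of Carmon et al. (2020). Training starts at $0$, and each worker has an initially empty set of *known* coordinates. Iteration $k$ has two steps.

1. Each worker queries its oracle at a point supported on its known coordinates. The support of the reply becomes known to that worker.
2. A set $A_k$ of partitions is synchronized. Every coordinate of these partitions that is known to some worker becomes known to all.

The budget is $\sum_{k\le K}|A_k|\le K$. The output $\hat x$ may use any coordinate known to some worker. All other choices, including the sets $A_k$, may be random and may depend on the history of all workers.

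The schedule is *fixed* if the $A_k$ are deterministic functions of the problem constants and the dimension. Algorithm 1 is a protocol. FedAvg, SCAFFOLD and mini-batch SGD with interval $\tau$ are protocols with fixed schedules, and so is the algorithm of Lee et al.

For $q\ge1$, define
$$\mathcal E_{\rm non}(q)=\min\Big\{L\Delta,\ \frac{qL\Delta}K+\sqrt{\frac{L\Delta\sigma^2}{mK}}\Big\},\qquad
\mathcal E_{\rm iid}(q)=\min\Big\{\mathcal E_{\rm non}(q),\ \frac{L\Delta}K+\sqrt{\frac{L\Delta\sigma^2}K}\Big\}.$$

**Theorem 3.** *Let $m\ge2$, $K\ge\tau$ and $\max_jL_j\le L\le S$. Consider all problems, of any dimension and with partitions of equal size, that have gap at most $\Delta$ and satisfy Assumptions 1–3 with $M_j=L$ and $\sum_j\sigma_j^2\le\sigma^2$. Up to absolute constants, the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$ is as follows.*

*(a) Over all protocols, it is $\mathcal E_{\rm iid}(S/L)$ for IID data and $\mathcal E_{\rm non}(S/L)$ for non-IID data.*

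*(b) If the $L_j$ are equal, then over protocols with fixed schedules it is $\mathcal E_{\rm iid}(\tau)$ and $\mathcal E_{\rm non}(\tau)$, respectively.*

*The non-IID statements remain true if Assumption 4 is imposed with any $\beta^2\ge3$ and $\kappa\ge0$.*

**Remark 5.** (separation) Let $L_j=L/\tau$. The values in (a) and (b) differ by a factor of order $\tau$ for non-IID data with $\sigma=0$. They also differ by this factor for IID data with $\sigma^2=\tau^2L\Delta/K$ and $m\ge\tau^2$. The order of synchronization does not enter (3), but it matters once partitions interact.

**Remark 6.** A non-convex function may have $L>S$. In that case part (a) holds with $L$ replaced by $S$. The lower bound follows by restricting to $S$-smooth functions. The upper bound follows from (2) and $\|\nabla F(0)\|^2\le2S\Delta$.

### 4.5 Communication Cost

With equal partitions, Algorithm 1 performs one all-reduce of $d/\tau$ numbers per iteration, exactly as cyclic partial averaging does. The indices come from a shared random seed. Besides its local model, each worker stores the shared model and two update vectors.

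## 5 Related Work

**Periodic and Partial Averaging** – Local SGD has been analyzed by Stich (2018) and Koloskova et al. (2020), among many others. We borrow separate local and global learning rates from Karimireddy et al. (2020). Periodic methods can improve on (1) when the workers' Hessians are similar (Patel et al. 2022; Tovmasyan et al. 2026), which we do not assume.

Random sparse averaging and overlapped communication appear in Beton et al. (2025) and Douillard et al. (2025), respectively. Maziane et al. (2026) analyze their combination for IID data with bounded gradient second moments. In their bound, sparsity contributes an additional error term.

**Random Coordinates and Sketches** – Our averaging step is a form of unbiased sparsification (Wangni et al. 2018). Lemma 3 is an expected separable overapproximation in the sense of Richtárik and Takáč (2016). Such bounds are usually derived from partial separability or from one matrix $A$ that dominates every Hessian (Qu and Richtárik 2016).

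The closest upper bounds use such a matrix to reduce communication (Safaryan, Hanzely and Richtárik 2021; Li, Karagulyan and Richtárik 2023; Yue et al. 2023). Yue et al. also treat non-convex objectives with Lipschitz Hessians, using exact gradients and Gaussian sketches. We need neither a dominating matrix nor a Lipschitz Hessian. Appendix C shows that passing to a dominating matrix can lose the entire gain.

**Lower Bounds** – We build on the zero-chain of Carmon et al. (2020) and the masking oracle of Arjevani et al. (2023). The division of a chain between two sets of workers comes from Arjevani and Shamir (2015). Under global smoothness alone, Huang et al. (2022) and Tyurin (2025) prove limits on what compression can achieve. The choice between cooperating and using a single worker, visible in $\mathcal E_{\rm iid}$, also appears in Woodworth et al. (2021) and Tyurin (2025).

Tyurin's IID bound concerns a different communication model and loses logarithmic factors. His chain, like ours, penalizes negative values and requires several coordinates to advance. Our construction differs by using radial links, which reduce the proof to deterministic counting, and by spreading each link across partitions.

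## 6 Conclusion

Randomized partial averaging reduces the effective averaging interval from $\tau$ to $\lceil\sum_jL_j/L\rceil$ at no extra communication cost. This is optimal among zero-respecting protocols, and fixed schedules cannot match it in general. Changing the algorithm of Lee et al. is therefore necessary for the improved rate.

The gain comes from the random schedule, since our worst-case bound is smallest at $\gamma=0$. Our lower bounds do not cover messages that encode one partition inside another. We report no experiments, and the size of $\tau_{\rm eff}$ in practical networks remains to be measured.

# Appendix

## A Convergence Analysis for IID and Non-IID Data

### A.1 Preliminaries

Let $G_r=\mathbb E\|\nabla F(u_r)\|^2$ and
$$w_r=\frac1m\sum_iw^i_r,\qquad \bar w_r=\frac1{ms}\sum_{i,t}\nabla F_i(x^i_{r,t}).$$
The gradient errors $g^i_{r,t}-\nabla F_i(x^i_{r,t})$ are conditionally centered and pairwise orthogonal in $L^2$. Hence
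$$\mathbb E\langle\nabla F(u_r),w_r\rangle=\mathbb E\langle\nabla F(u_r),\bar w_r\rangle,\qquad \mathbb E\|w_{r,j}\|^2\le2\mathbb E\|\bar w_{r,j}\|^2+\frac{2\sigma_j^2}{ms}.\tag{6}$$
Integrating Assumption 1 along segments gives
$$|F(x+h)-F(x)-\langle\nabla F(x),h\rangle|\le\tfrac12\|h\|_M^2,\tag{7}$$
$$F(x+[h]_j)\le F(x)+\langle\nabla_jF(x),h_j\rangle+\tfrac{L_j}2\|h_j\|^2.\tag{8}$$
All second moments below are finite, by induction from the Lipschitz gradients and bounded variances.

### A.2 Proof of Theorems 1 and 2

Lemmas 1 and 2 below give
$$G\le\frac{2\Delta}{\eta K}+\frac{2\eta}{ms}\sum_j\Lambda_j\sigma_j^2+\frac25G+\frac{12}5\gamma^2L^2(s-1)(\sigma^2+s\kappa^2).$$
Subtracting $\frac25G$ and multiplying by $\frac53$ proves the bound of Theorem 2. If $\gamma=0$, then $\bar w_r=\nabla F(u_r)$ and Lemma 1 alone suffices. IID data satisfy Assumption 4 with $\beta=1$ and $\kappa=0$, which gives Theorem 1. ∎

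### A.3 Proof of Lemma 1

**Lemma 1.** (descent) *Under Assumptions 1–3, if $2\eta\max_j\Lambda_j\le1$, then*
$$G\le\frac{2\Delta}{\eta K}+\frac{2\eta}{ms}\sum_j\Lambda_j\sigma_j^2+\frac1R\sum_{r=0}^{R-1}\mathbb E\|\bar w_r-\nabla F(u_r)\|^2 .$$

*Proof.* Let $\alpha=\eta s$ and define the virtual iterate $\tilde u_r=u_r-\alpha w_{r-1}$, so that $\tilde u_0=u_0$. If $j_1,\dots,j_s$ are the indices drawn in round $r$, then
$$\tilde u_{r+1}=u_r-\alpha w_r-\eta\sum_{t=1}^s[w_{r-1}]_{j_t}/\pi_{j_t}.$$
The local steps of round $r$ do not use these indices, so the indices are independent of $(u_r,w_{r-1},w_r)$. Condition on this triple and apply Lemma 3 with $x=u_r-\alpha w_r$ and $h=-\eta w_{r-1}$. This gives
$$\mathbb EF(\tilde u_{r+1})\le\mathbb EF(\tilde u_r-\alpha w_r)+\frac{\alpha\eta}2\sum_j\Big(\frac{L_j}{\pi_j}+M_j\Big)\mathbb E\|w_{r-1,j}\|^2 .$$
Assumption 1 gives $\|\nabla F(\tilde u_r)-\nabla F(u_r)\|_{M^{-1}}\le\alpha\|w_{r-1}\|_M$. Together with (7),
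$$\begin{aligned}F(\tilde u_r-\alpha w_r)&\le F(\tilde u_r)-\alpha\langle\nabla F(u_r),w_r\rangle+\alpha^2\|w_{r-1}\|_M\|w_r\|_M+\tfrac{\alpha^2}2\|w_r\|_M^2\\&\le F(\tilde u_r)-\alpha\langle\nabla F(u_r),w_r\rangle+\tfrac{\alpha^2}2\|w_{r-1}\|_M^2+\alpha^2\|w_r\|_M^2 .\end{aligned}$$

Sum over $r$, using $w_{-1}=0$. The total coefficient of $\mathbb E\|w_{r,j}\|^2$ is at most
$$\frac{\alpha\eta}2\Big(\frac{L_j}{\pi_j}+(3s+1)M_j\Big)\le\frac{\alpha\eta}2\Lambda_j .$$
Divide by $\alpha$ and use (6) and $\eta\Lambda_j\le\frac12$:
$$\sum_r\mathbb E\langle\nabla F(u_r),\bar w_r\rangle\le\frac\Delta\alpha+\frac12\sum_r\mathbb E\|\bar w_r\|^2+\frac{\eta R}{ms}\sum_j\Lambda_j\sigma_j^2 .$$
Substitute $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ on the left. The terms in $\|\bar w_r\|^2$ cancel. Multiplying by $2/R$ and using $\alpha R=\eta K$ gives the claim. ∎

### A.4 Proof of Lemma 2

**Lemma 2.** (model discrepancy) *Under Assumptions 1–4, if $4\gamma^2L^2\beta^2s(s-1)\le1$, then*
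$$\mathbb E\|\bar w_r-\nabla F(u_r)\|^2\le\tfrac25G_r+\tfrac{12}5\gamma^2L^2(s-1)(\sigma^2+s\kappa^2).$$

*Proof.* This is the standard drift estimate for local SGD. Let $D=\frac1{ms}\sum_i\sum_{t<s}\mathbb E\|x^i_{r,t}-u_r\|^2$. By Jensen's inequality, the left side is at most $L^2D$.

Write each $g^i_{r,l}$ as the sum of its noise, $\nabla F_i(u_r)$, and $\nabla F_i(x^i_{r,l})-\nabla F_i(u_r)$. Then
$$\mathbb E\|x^i_{r,t}-u_r\|^2\le3\gamma^2\Big(t\sigma^2+t^2\mathbb E\|\nabla F_i(u_r)\|^2+tL^2\sum_{l<s}\mathbb E\|x^i_{r,l}-u_r\|^2\Big).$$
Over $t=0,\dots,s-1$, the mean of $t$ is $(s-1)/2$ and the mean of $t^2$ is at most $s(s-1)/3$. Averaging over $i$ and $t$ gives
$$D\le\tfrac32\gamma^2(s-1)\sigma^2+\gamma^2s(s-1)(\beta^2G_r+\kappa^2)+\tfrac32\gamma^2L^2s(s-1)D .$$
The condition on $\gamma$ now yields
$$\tfrac58L^2D\le\tfrac14G_r+\tfrac32\gamma^2L^2(s-1)(\sigma^2+s\kappa^2),$$
and the claim follows. ∎

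### A.5 Proof of Lemma 3

**Lemma 3.** (replacement) *Let $j_1,\dots,j_s$ be independent with law $\pi$. Under Assumption 1, for all $x$ and $h$,*
$$\mathbb EF\Big(x+\sum_{t=1}^s\frac{[h]_{j_t}}{\pi_{j_t}}\Big)\le F(x+sh)+\frac s2\sum_j\Big(\frac{L_j}{\pi_j}+M_j\Big)\|h_j\|^2 .$$

*Proof.* Let $Z_t=[h]_{j_t}/\pi_{j_t}$. As in Lindeberg's method, we replace the $Z_t$ by their common mean $h$ one at a time. For fixed $y$, apply (8) and then the lower bound in (7):
$$\begin{aligned}\mathbb EF(y+Z_t)&\le F(y)+\langle\nabla F(y),h\rangle+\frac12\sum_j\frac{L_j}{\pi_j}\|h_j\|^2\\&\le F(y+h)+\frac12\sum_j\Big(\frac{L_j}{\pi_j}+M_j\Big)\|h_j\|^2 .\end{aligned}$$
Use this with $y=x+Z_1+\dots+Z_{t-1}+(s-t)h$, which is independent of $Z_t$. The resulting $s$ inequalities telescope. ∎

The first line of this display also yields (2). With $\pi_j=L_j/S$ and $h=-\frac\eta m\sum_ig^i(y)$, it is the descent inequality of SGD with smoothness constant $S$ and variance $\sigma^2/m$.

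## B Minimax Rates

### B.1 Preliminaries

The hard instances consist of $n$ chains of $T$ links each. A *layout* specifies where the links are stored. It consists of disjoint groups $J_1,\dots,J_n\subseteq\{1,\dots,\tau\}$ and unit vectors $v^{a,t}\in\mathbb R^\tau$ supported in $J_a$, for $a\le n$ and $t\le T$. We require that $\rho_j=\max_{a,t}(v^{a,t}_j)^2$ satisfy
$$\rho_j\le2L_j/L,\qquad \sum_j\rho_j\le2n.\tag{9}$$

On a given run, split the iterations into consecutive intervals $E_1,\dots,E_N$. The split is *quiet for chain $a$* if $N<T$ and, for every $t\le N$, no partition in the support of $v^{a,t}$ is synchronized in $E_t$ before the last iteration of $E_t$. Put $\theta=\sigma^2/(L\Delta)$.

**Lemma 4.** (hard instances) *There is an absolute constant $c>0$ with the following property. For every layout, the class of Theorem 3 contains the instances below. On each, $\|\nabla F(\hat x)\|^2\ge cL\Delta/T$ whenever the stated condition holds.*

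*(i) A non-IID instance with exact gradients, $\beta^2=3$ and $\kappa=0$. The condition is that at least half of the chains have a quiet split.*

*(ii) An IID instance with exact gradients. The condition is $K<T$.*

*(iii) An IID instance for each integer $1\le b\le\theta T$. The condition is that $mK/b+1<T$, or that at least half of the chains have a quiet split into intervals of length at most $b$.*

*The dimension is $2b\tau T$, with $b=1$ in (i) and (ii).*

### B.2 Proof of Theorem 3

**Upper bounds** – Returning $0$ gives error at most $2L\Delta$. We also use the bound of Ghadimi and Lan (2013): on an $L$-smooth function, $N$ steps of tuned SGD with variance $V$ give a random iterate with expected squared gradient norm $O(L\Delta/N+\sqrt{L\Delta V/N})$.

Taking $(N,V)=(K,\sigma^2)$ gives the single-worker term of $\mathcal E_{\rm iid}$. Taking $(N,V)=(\lfloor K/\tau\rfloor,\sigma^2/(m\tau))$ gives the remaining term in (b). For (a), apply (5) with $\lfloor K/s\rfloor$ rounds, noting that $s\le\tau\le K$ and $s\le2S/L$.

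**Choosing the layout** – Let $q=S/L$ in case (a) and $q=\tau$ in case (b). Fix $b\in\mathbb N\cup\{\infty\}$ and an integer
$$T>6K/q+K/b+1.\tag{10}$$
We construct a layout for which, on every run, at least half of the chains have a quiet split into intervals of length at most $b$.

*Case (a).* Form groups greedily, closing a group as soon as the sum of its $L_j$ reaches $L$. Each closed group has sum in $[L,2L)$, and the unused remainder has sum below $L$. Hence $n\ge1$ and $S<3nL$.

For $j\in J_a$, set $v^{a,t}_j=(L_j/\sum_{l\in J_a}L_l)^{1/2}$. Then (9) holds. By the budget, at least half of the groups have a member synchronized in at most $2K/n\le6K/q$ iterations. For such a group, cut after each of these iterations and after every $b$-th iteration. By (10), this split is quiet.

*Case (b).* The dimension in Lemma 4 does not depend on the layout, so the schedule is determined before we choose the layout. Take $n=1$ and $J_1=\{1,\dots,\tau\}$. End the current interval as soon as it contains more than $\tau/2$ partition synchronizations, or has length $b$, or reaches iteration $K$. There are at most $2K/\tau+K/b+1<T$ intervals.

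At least $\tau/2$ partitions are not synchronized in $E_t$ before its last iteration. Let $v^{1,t}$ be the normalized indicator of these partitions. For $t$ beyond the last interval, use all partitions. The split is then quiet. Since $L_j=S/\tau\ge L/\tau$, we have $\rho_j\le2/\tau\le2L_j/L$, so (9) holds.

**IID data** – Lemma 4(ii) with $T=K+1$ gives the lower bound $\Omega(L\Delta/K)$. Now let $\sigma>0$, $\mu\in\{1,m\}$ and $T\ge2\sqrt{\mu K/\theta}$. There are two possibilities.

- If $\theta T<1$, then $T\ge4\mu K/(\theta T)>K$, and Lemma 4(ii) gives error at least $cL\Delta/T$.
- If $\theta T\ge1$, then $b=\lfloor\theta T\rfloor\ge\theta T/2$ satisfies $\mu K/b\le T/2$.

First take $\mu=m$ and $T=\lceil2\sqrt{mK/\theta}\rceil+3$. In the second possibility $mK/b+1<T$, so Lemma 4(iii) applies. Either way, the error is
$$\Omega\Big(\min\Big\{L\Delta,\sqrt{L\Delta\sigma^2/(mK)}\Big\}\Big).\tag{11}$$

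Next take $\mu=1$ and $T=\lceil12K/q+2\sqrt{K/\theta}\rceil+3$. In the second possibility (10) holds, so Lemma 4(iii) applies to the layout above. Either way, the error is
$$\Omega\Big(\min\Big\{L\Delta,\ qL\Delta/K,\ \sqrt{L\Delta\sigma^2/K}\Big\}\Big).\tag{12}$$

Both bounds are trivial when $\sigma=0$. Whichever terms attain the minima in (11) and (12), their sum plus $L\Delta/K$ is at least $\mathcal E_{\rm iid}(q)$. This proves the IID lower bound.

**Non-IID data** – Use the layout for $b=\infty$ and $T=\lfloor6K/q\rfloor+2$. Lemma 4(i) gives error $\Omega(\min\{L\Delta,qL\Delta/K\})$. The non-IID class contains the IID instances, so (11) also holds. Together these give $\Omega(\mathcal E_{\rm non}(q))$. ∎

### B.3 Proof of Lemma 4

**One link** – Let $e=\mathbf 1/\sqrt{2b}\in\mathbb R^{2b}$ and
$$\phi(\zeta)=\begin{cases}2-\|\zeta-2e\|,&\|\zeta-2e\|\ge1,\\[2pt] \frac32-\frac12\|\zeta-2e\|^2,&\text{otherwise.}\end{cases}$$
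The vector $-\nabla\phi(\zeta)$ is the projection of $\zeta-2e$ onto the unit ball. So $\nabla\phi$ is 1-Lipschitz and has norm at most 1, with equality when $\phi<1$. Also $\phi(0)=0$.

If $\zeta$ has at most $b$ non-zero entries, then $\|\zeta-2e\|^2\ge2$, and hence $\phi(\zeta)\le2-\sqrt2<2/3$.

**One chain** – Fix a smooth non-decreasing function $\Psi$ that equals 0 on $(-\infty,2/3]$ and 1 on $[1,\infty)$. Define $\Phi$ and $\Gamma$ by $\Phi(-1)=\Gamma(0)=0$ and
$$\Phi'(y)=\max\{0,\min\{1,1+y,2-y\}\},\qquad \Gamma'(y)=-\min\{1,\max\{0,-y\}\}.$$
Then $0\le\Phi\le2$, $\Gamma\ge0$, and $\Phi'-\Gamma'=1$ on $(-\infty,1]$.

For $z=(z_1,\dots,z_T)\in(\mathbb R^{2b})^T$, put $y_0=1$, $y_t=\phi(z_t)$ and
$$f_t(z)=\Gamma(y_t)-\Psi(y_{t-1})\Phi(y_t),\qquad f=\sum_{t=1}^Tf_t=f^{\rm odd}+f^{\rm even},$$
where the last two functions collect the terms of each parity. We use four properties.

- **(P1)** $f(0)-\inf f\le2T$, because $f(0)\le0$ and $f_t\ge-2$.
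- **(P2)** For an absolute constant $C$, the functions $f$, $3f^{\rm odd}$ and $3f^{\rm even}$ are $C$-smooth, and $\|\nabla_{z_t}f\|^2\le C$. Indeed, $\Psi,\Phi,\Psi',\Phi',\Gamma'$ and $\nabla\phi$ are bounded and Lipschitz with absolute constants. The same therefore holds for each $\nabla f_t$, and terms of equal parity involve disjoint links.
- **(P3)** $\langle\nabla f^{\rm odd},\nabla f^{\rm even}\rangle\ge0$, and $\|\nabla f(z)\|\ge1$ if $z_T=0$. Indeed, every term is non-increasing in every $y_t$, so its gradient in $z_t$ is a non-positive multiple of $\nabla\phi(z_t)$. This gives the first claim. For the second, take the first $t$ with $y_t<1$. There $\Psi(y_{t-1})=1$, $\partial f_t/\partial y_t=-1$ and $\|\nabla\phi(z_t)\|=1$.
- **(P4)** If $t\ge2$, $z_t=0$, and $z_{t-1}$ has at most $b$ non-zero entries, then $\nabla f_t(z)=0$. Indeed, $\Gamma'(0)=0$ and $y_{t-1}<2/3$.

**Embedding** – Let partition $j$ consist of vectors $x_{j,1},\dots,x_{j,T}\in\mathbb R^{2b}$. Define $z=Vx$ by $z^a_t=\sum_jv^{a,t}_jx_{j,t}$. Then $VV^\top=I$ and $\|V[h]_j\|^2\le\rho_j\|h_j\|^2$. Set
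$$F(x)=\frac{2C\varepsilon^2}{L}\sum_{a=1}^nf\Big(\frac{L}{2C\varepsilon}z^a\Big),\qquad \varepsilon^2=\frac{L\Delta}{4CnT}.$$
By (P1), the gap is at most $\Delta$. By (P2) and (9), $F$ is $L/2$-smooth, and its constant along partition $j$ is at most $\rho_jL/2\le L_j$. By (P3), if $z^a_T=0$ for at least half of the chains, then
$$\|\nabla F(x)\|^2\ge\frac{n\varepsilon^2}2=\frac{L\Delta}{8CT}.$$

Say that a worker knows an entry of link $(a,t)$ if it knows that entry of $x_{j,t}$ for some $j$ with $v^{a,t}_j\ne0$. Unknown entries are zero in its queries. Entries of this link pass between workers only when a partition in the support of $v^{a,t}$ is synchronized.

It remains to show that, in at least half of the chains, no entry of link $T$ becomes known. For a split into fewer than $T$ intervals, this follows from the invariant below, which we prove by induction on $t$.

> At the start of $E_t$, no worker knows an entry of any link $t'\ge t$ of the chain.

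The induction step also applies to the last interval, and shows that link $T$ is still unknown at the end of the run.

**Instance (i)** – Take $b=1$, $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. Define $F_i$ as $F$, with $f$ replaced by $\frac m{m_1}f^{\rm odd}$ on $m_1$ workers and by $\frac m{m_2}f^{\rm even}$ on the others. These functions average to $F$. Both factors are at most 3, so every $F_i$ is $L$-smooth, and (P3) gives $\frac1m\sum_i\|\nabla F_i\|^2\le3\|\nabla F\|^2$.

Consider an interval $E_t$ of a quiet split. A worker that does not hold $f_t$, and whose query vanishes on links $\ge t$, receives a reply that vanishes there, by (P4). Quietness prevents it from learning link $t$ from others before its last query in $E_t$.

A worker that holds $f_t$ may learn link $t$. It does not hold $f_{t+1}$, so by (P4) it learns no later link. This preserves the invariant.

**Instance (ii)** – Take $b=1$ and give every worker exact gradients of $F$. By (P4), the invariant holds with intervals of one iteration, whatever is synchronized.

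**Instance (iii)** – Give every worker the objective $F$ and the following oracle. In each chain, find the last link on which $\nabla f$ is non-zero, if there is one. Keep one uniformly random entry of that link, multiply it by $2b$, and set the link's other entries to zero. Leave the other links unchanged, and apply $\varepsilon V^\top$ to the result.

This oracle is unbiased. By (P2), its variance in partition $j$ is at most $2bC\varepsilon^2\rho_j$. By (9), these bounds sum to at most
$$4nbC\varepsilon^2=bL\Delta/T\le\sigma^2 .$$

Suppose a query has at most $b$ non-zero entries in link $t$ and none in later links. By (P4), the reply reveals at most one entry of link $t$ and nothing in later links.

In a quiet interval $E_t$ of length at most $b$, each worker therefore knows fewer than $b$ entries of link $t$ before each of its queries. This preserves the invariant.

If instead $mK/b+1<T$, use intervals of length $\lfloor b/m\rfloor+1$, the last possibly shorter. There are at most $mK/b+1$ of them. Before each iteration of $E_t$, all workers together know at most $m\lfloor b/m\rfloor\le b$ entries of link $t$. The invariant then holds for every chain, whatever is synchronized.

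The lemma follows with $c=1/(8C)$. ∎

## C An Example Without a Useful Smoothness Matrix

On $\mathbb R^p$, let $H(x)=-\cos\omega$ with $\omega=\sum_j\sin x_j$. With $\xi_j=\cos x_j$,
$$\nabla^2H=\cos\omega\;\xi\xi^\top-\sin\omega\,\operatorname{diag}(\sin x_j).$$
By Cauchy–Schwarz, each diagonal entry has absolute value at most $(\cos^4x_j+\sin^2x_j)^{1/2}\le1$. Similarly, with $\delta=\max_j\sin^2x_j$, the operator norm is at most $((p-\delta)^2+\delta)^{1/2}\le p$.

On $\{0,\pi\}^p$ the Hessian equals $\xi\xi^\top$, and every sign vector $\xi$ occurs. A matrix $A$ that dominates all Hessians thus satisfies $\xi^\top A\xi\ge p^2$ for every sign vector. Averaging over $\xi$ gives $\operatorname{tr}A\ge p^2$.

Now let $F$ be a sum of $q$ copies of $H$ on disjoint variables, with one coordinate per partition. Then $\tau=pq$, $L_j=1$, $L=p$ and $\tau_{\rm eff}=q$, while every dominating matrix has trace at least $qp^2=\tau L$. A guarantee in terms of $\operatorname{tr}A$ therefore gives no improvement on the first term of (1), whereas (5) improves it by a factor of order $p$.
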